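# When Is the OR of Two Covering Constraints an Entropy?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guillory and Bilmes handle adversarial noise in learning and covering with an operation that reduces the logical OR of two submodular constraints to one. The usual rules for combining monotone submodular functions take entropy functions to limits of entropy functions. We ask whether this operation does too, and answer exactly for the standard noise model, where a hypothesis is discarded after $\kappa$ mistakes on $n$ questions. The OR preserves limits of entropies if and only if $\kappa\le2$ or $n\le\max(6,\kappa+1)$. The positive half gives a new closure property of the entropy region. The negative half shows that the OR cannot be derived from the usual rules. It follows from a necessary condition, with an optimal constant, that applies to every submodular noise model.

## 1. Background

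Suppose we place sensors in a building and score a set $S$ of locations by the joint entropy $F(S)$ of their readings. We want a cheap set with $F(S)\ge\alpha$. If our model of the building may be wrong, we can also run tests, and abandon the model once it has failed $\kappa$ of them. We may then stop as soon as $F(S)\ge\alpha$ or $G(S)\ge\kappa$, where $G$ counts failures.

Guillory & Bilmes (2011) showed how to write this as one constraint. Call a normalized, monotone, submodular function a *polymatroid*. They proved that if $F\le\alpha$ and $G\le\kappa$ are polymatroids, then so is
$$F\vee G\triangleq\alpha\kappa-(\alpha-F)(\kappa-G).$$
They remarked that this does not follow trivially from the standard closure rules known to them. Later work studied how large the resulting thresholds must be (Bach et al., 2018). We ask what kind of function the operation produces. Is $F\vee G$ again the entropy of some collection of sensors?

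A set function is *entropic* if it gives the joint entropies of subsets of some finite-valued random variables. It is *almost entropic* if it is a limit of entropic functions. Many common objectives have this property (Iyer, 2026), but not all polymatroids do (Zhang & Yeung, 1998).

For a polymatroid $\rho$ we write unions by juxtaposition, and set
$$\rho(A\mid C)=\rho(AC)-\rho(C),\qquad I(A;B\mid C)=\rho(A\mid C)-\rho(A\mid BC).$$
We write $A\perp B\mid C$ if $I(A;B\mid C)=0$. We say $C$ *determines* $A$ if $\rho(A\mid C)=0$, and write $A\equiv C$ if each determines the other. A statement holds *given $C$* if it holds in $\rho(\cdot\mid C)$. Values of $\rho$ are called ranks, and $H$ denotes Shannon entropy in bits. We use three known facts.

- **(E1)** Almost entropic functions form a closed convex cone containing the nonnegative modular functions. The class is closed under restriction, conditioning, adding an element equivalent to a set, truncation, and convolution with a nonnegative modular function (Matúš, 2007; Matúš & Csirmaz, 2016).
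- **(E2)** If $\rho$ is almost entropic on $V$ and $A,D\subseteq V$, some almost entropic extension contains a *copy $A'$ of $A$ over $D$*. This means that $(A',D)$ has the same ranks as $(A,D)$ and $A'\perp V\mid D$. Elements of $A\cap D$ are their own copies (Zhang & Yeung, 1998).
- **(E3)** If $\rho$ is almost entropic on $V$ and $e\in V$, it remains so when $\rho(e\mid V-e)$ is subtracted from the rank of every set containing $e$ (Matúš & Csirmaz, 2016, Theorem 1, with (E1)).

## 2. Entropy Preserving Noise Models

Let $G\le\kappa$ be a polymatroid on $[n]$. We say $G$ *preserves entropy* if, for every $\alpha$ and every almost entropic $F\le\alpha$ on a disjoint ground set, the function
$$(S,T)\mapsto\alpha\kappa-(\alpha-F(S))(\kappa-G(T))$$
is almost entropic. By (E1), the conclusion then holds for overlapping ground sets as well.

Our main result concerns mistake counting. We prove sufficiency in Section 4 and necessity in Section 5.

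**Theorem 1.** *For positive integers $\kappa$ and $n$, the function $G(T)=\min(|T|,\kappa)$ on $[n]$ preserves entropy if and only if*
$$n(\kappa-2)\le\kappa(\kappa-1),$$
*that is, if and only if $\kappa\le2$ or $n\le\max(6,\kappa+1)$.*

## 3. Application to Noisy Interactive Set Cover

For a hypothesis class $\mathcal H$, the algorithm of Guillory & Bilmes (2011) is greedy for
$$\bar F=\frac1{\kappa|\mathcal H|}\sum_{h\in\mathcal H}\min(F_h,\alpha)\vee\min(G_h,\kappa).$$
Their recommendation websites use $\kappa=1$ and $\kappa=2$. These are exactly the values for which this objective always inherits an entropy interpretation.

**Corollary 1.** *Let $\kappa\in\{1,2\}$. If every $F_h$ is almost entropic and every $G_h$ is an integer polymatroid, then $\bar F$ is almost entropic. For each $\kappa\ge3$ this fails for some instance with one hypothesis, entropic $F_h$, and $G_h$ the mistake count.*

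*Proof.* Let $\kappa=2$ and $G=\min(G_h,2)$. Among elements of rank 1, having joint rank 1 is an equivalence relation. Assign one point to each class, two new points to each element of rank 2, and none to the rest. Then $G(T)$ is the number of points assigned to $T$, truncated at 2. For $\kappa=1$, assign one point to each element of positive rank. Theorem 1 and (E1) give the first claim.

For $\kappa\ge3$, take $n$ and $F$ witnessing failure in Theorem 1. By continuity $F$ may be taken entropic. Use one action without feedback for each element of $F$, and $n$ questions that the hypothesis answers "No". The restriction of $\bar F$ to the actions and the "Yes" responses is $(F\vee G)/\kappa$. □

**Corollary 2.** *The OR cannot in general be obtained from its inputs by the operations in (E1), composition with normalized nondecreasing concave functions, and limits.*

*Proof.* On finitely many values, such a concave function is a nonnegative combination of truncations. So all these operations preserve almost entropic functions. The function $\min(|T|,3)$ on seven elements is almost entropic, but its OR with some entropic $F$ is not. □

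Matúš (2007) proved closure of the almost entropic cone under convolution with modular functions, and Kaced (2018) disproved closure under duality. To our knowledge the OR has not been considered.

The closest work concerns tensor products. If $F$ and $G$ are ranks of subspaces $A_S\subseteq A$ and $B_T\subseteq B$ over one field, then $F\vee G=\dim(A_S\otimes B+A\otimes B_T)$. Extending an argument of Las Vergnas (1981), Bérczi et al. (2025a) show that a polymatroid having a tensor product with the uniform matroid $U_{2,3}$ satisfies Ingleton's inequality. Some entropies therefore have no such product. This obstruction does not decide our question, since by Theorem 1 their OR with $U_{2,3}$ is still almost entropic.

## 4. Permutation Construction and Analysis

Take a multigraph on $\kappa$ vertices, with loops allowed. For an edge set $T$, let $\mathrm{tr}(T)$ count the components of the spanning subgraph $T$ that are trees, including isolated vertices. Then $\kappa-\mathrm{tr}(T)$ is the rank function of the *bicircular matroid* of the graph. Our construction uses permutations of sequences of a fixed type, as in Chan & Yeung (2002).

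**Lemma 1.** *The function $G(T)=\kappa-\mathrm{tr}(T)$ preserves entropy.*

*Proof.* By adding one element we may assume that the ground set of $F$ has rank $\alpha$. By continuity we may assume that $F$ comes from a random vector with rational probabilities. Let $\mathcal Y$ be the set of sequences of $\ell$ outcomes in which every outcome has exactly its expected frequency. For $y\in\mathcal Y$, let $y_S$ be its sequence of $S$-coordinates.

Give each vertex $v$ an independent uniform $Y^v\in\mathcal Y$, and put $Y=(Y^v)_v$ and $Z_S=(Y^v_S)_v$. Given $Y$, independently give each edge $e=(v,w)$ a uniformly random permutation $\pi_e$ subject to $Y^w=Y^v\circ\pi_e$. We claim that
$$H(Y\mid Z_S,\pi_T)=\ell\,\mathrm{tr}(T)\,(\alpha-F(S))+O(\log\ell).$$

The components of $T$ are independent, so we treat them separately. A tree can be generated from one sequence $Y^v$ and independent uniform permutations. It contributes $H(Y^v\mid Y^v_S)=\ell(\alpha-F(S))+O(\log\ell)$.

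In a component with a cycle through $v$, all sequences are determined by $Y^v$ and $\pi_T$. Given $Y$, the product of the permutations around the cycle is uniform on the stabilizer of $Y^v$. This stabilizer is a product of boundedly many symmetric groups, so the product has $O(\log\ell)$ cycles in expectation. Since $Y^v$ is constant on each cycle, the component contributes $O(\log\ell)$. This proves the claim.

Now apply (E3) to every $\pi_e$. The rank of $(S,T)$ becomes
$$H(Z_S,\pi_T)-H(\pi_T\mid Y)=H(Y)-H(Y\mid Z_S,\pi_T).$$
Dividing by $\ell$ and letting $\ell\to\infty$ gives $F\vee G$. □

If every $\kappa$ edges form a connected spanning subgraph, and there are at least $\kappa$ edges, then $G(T)=\min(|T|,\kappa)$. This holds for:

- one vertex with any number of loops;
- two vertices with any number of parallel edges;
- a triangle with all edges doubled, and $K_4$;
- a cycle of length $\kappa$ with one edge doubled.

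These give the uniform bicircular matroids of Matthews (1977). Together with their restrictions, they prove sufficiency in Theorem 1.

## 5. General Submodular Noise

**Theorem 2.** *If a polymatroid $G\le\kappa$ on $[n]$ preserves entropy, there is a random set $J\subseteq[n]$ such that $G(J)<\kappa$ always, and*
$$\Pr[j\in J]\ge1-2G(j)/\kappa\qquad\text{for all }j.$$

For the mistake count this gives $n(1-2/\kappa)\le\mathbb E|J|\le\kappa-1$, completing Theorem 1. The constant 2 cannot be lowered, since every $n$ is allowed when $\kappa=2$.

In Section 4, one can take $J$ to be the edges missing a random vertex. In general there is no graph, and we must recover $J$ from ranks alone. We do this by choosing an $F$ that contains every function on a large probability space.

### 5.1. Models

Fix $r\ge1$. Put $U=\mathbb Z_5^r$, $M=|U|$, $L=(2M)!$ and $N=(L!)^2$. A *space* is a finite set with the uniform distribution, whose size is a multiple of $N$ and has the same prime factors as $N$. We identify functions on a space that induce the same partition.

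A function is *uniform* if its values are equally likely. A *bit* is a uniform function onto $\{0,1\}$. A pair $(f,g)$ is a *splitting* if it maps the space bijectively onto the product of the two ranges. For an event $\mathcal E$, the function $[f]_{\mathcal E}$ equals $f$ on $\mathcal E$ and a blank symbol elsewhere.

A *system* $a$ in a polymatroid assigns a set $a_f$ to each function $f$ on a space. We require that $a_{g_1}\cdots a_{g_k}$ determines $a_f$ whenever $g_1,\dots,g_k$ determine $f$, including when $k=0$. The *join* of two systems is the system $(ab)_f=a_fb_f$. A system is a *model* if $a_f\perp a_g$ for every splitting $(f,g)$.

We use the following observations freely.

1. If $ab$ is a model, so is $a$.
2. In a model, $a_f\perp a_g$ whenever $g$ is uniform and independent of $f$. Indeed, numbering the points of each fibre of $g$ in order of their $f$-values gives a splitting $(g',g)$ in which $g'$ determines $f$.
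3. A model $a$ remains a model given $D$ if, for every splitting $(f,g)$, we have $D\equiv D_fD_g$ with $D_f$ determined by $a_f$ and $D_g$ by $a_g$. In particular, if $ab$ is a model, then $a$ is a model given $b_{\rm id}$.

In the next two lemmas, $(u,P)$ is a uniform function onto $U\times\{0,1\}$, and $B_\lambda=(u,[P]_{u=\lambda})$ for $\lambda\in U$.

**Lemma 2.** *Let $ab$ be a model. Let $e,f,g$ be functions of $(u,P)$, with $f$ and $g$ independent given $e$. Then $a_f\perp b_g\mid b_e$.*

*Proof.* The conditional probabilities of $g$ given $e$ are multiples of $1/L$. For each value of $e$, partition $[L]$ into blocks indexed by the values of $g$, with sizes proportional to these probabilities. Each fibre of $(u,P)$ has size divisible by $L!$, so we can define a function $s$ that is uniform on the appropriate block within each fibre.

Then $s$ is uniform and independent of $(e,f)$, and $(e,s)$ determines $g$. Hence $a_fb_e\perp b_s$, and $b_eb_s$ determines $b_g$. □

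The next proof chains conditional independences, a technique of Makarychev et al. (2002).

**Lemma 3.** *If $a$ is a model and $Q\perp a_{(u,P)}\mid a_P$, then $I(Q;a_{B_\lambda})\le(3/4)^rI(Q;a_P)$.*

*Proof.* Translate $u$ so that $\lambda=0$. Put $\iota(f)=I(Q;a_f)$ and $A_i=(u_{\le i},[P]_{u_{\le i}=0})$, so that $A_0=P$ and $A_r=B_0$. Fix $i<r$, and let $v=u_{i+1}$ and $z=(A_i,v)$. We have $a_u\perp Qa_P$ and $a_v\perp a_{u_{\le i}}$. Hence $\iota(z)=\iota(A_i)$ and $\iota(u_{\le i})=0$.

For functions $f$ of $z$, put $\delta(f)=\iota(z)-\iota(f)$. If $e,f,g$ are functions of $z$ with $f,g$ independent given $e$, then Lemma 2 gives
$$\delta(e)=\delta((e,f))+I(Q;a_f\mid a_e)\le\delta(f)+I(Q;a_f\mid a_ea_g)\le\delta(f)+\delta(g).\tag{1}$$

Write the ten values of $(P,v)$ as $00,\dots,04,10,\dots,14$. Identify a partition $\pi$ of these values with the function $(u_{\le i},[\pi(P,v)]_{u_{\le i}=0})$. This identification preserves conditional independence. Let $\Delta=\delta(A_{i+1})$. The partition $\pi_1$ by the value of $P$ is $A_i$, so $\delta(\pi_1)=0$. Each row below applies (1).

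| Partition $e$ | Pair independent given $e$ | Bound on $\delta(e)$ |
|---|---|---|
| $\pi_2$: $\{00\},\{10\}$, rest | $A_i,A_{i+1}$ | $\Delta$ |
| $\pi_3$: $\{00,01,02\},\{10\}$, rest | $\pi_1,\pi_2$ | $\Delta$ |
| $\pi_4$: $\{00,03,04\},\{10\}$, rest | $\pi_1,\pi_2$ | $\Delta$ |
| $\pi_5$: $\{10\}$, rest | $\pi_3,\pi_4$ | $2\Delta$ |
| $\pi_6$: $\{00\}$, rest | $\pi_3,\pi_4$ with $P$ flipped | $2\Delta$ |
| $\pi_7$: $\{00,11\}$, rest | $\pi_5,\pi_6$ | $4\Delta$ |
| one class | $\pi_1,\pi_7$ | $4\Delta$ |

On each class of $\pi_3$, $\pi_4$ or $\pi_7$, one member of the pair is constant. On the large class of $\pi_5$ or $\pi_6$, the pair has joint counts $1,2,2,4$, which form a product table.

The last row says $\iota(A_i)\le4(\iota(A_i)-\iota(A_{i+1}))$. So $\iota(A_{i+1})\le\frac34\iota(A_i)$ for each $i$. □

Call $K$ a *common part* of $A$ and $B$ if each of them determines $K$ and $A\perp B\mid K$. Then $\rho(K)=I(A;B)$. Any two common parts are equivalent, since $\rho(K\mid K')\le I(A;B\mid K')=0$.

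The next lemma uses the extraction argument of Makarychev et al. (2002). A related link between $U_{2,3}$ and common information appears in Bérczi et al. (2025b).

**Lemma 4.** *Let $\rho$ be almost entropic and let $ab$ be a model given $C$. Some almost entropic extension contains, for every uniform $f$, a common part $K_f$ of $a_f$ and $b_f$ given $C$. Given $C$, we have $K_{\rm id}\equiv K_fK_g$ for every splitting $(f,g)$.*

*Proof.* Include $C$ in every set below, and put $m=ab$. First let $f$ be uniform onto $\mathbb Z_p$ with $p$ prime. Since $p^2$ divides the size of the space, there is an independent uniform $g$ onto $\mathbb Z_p$. The sets $m_f,m_g,m_{f+g}$ are pairwise independent. Let $E=a_gb_{f+g}$.

- Given $a_f$, we have $E\equiv m_{f+g}$, so $E\perp b_f\mid a_f$.
- Given $b_f$, we have $E\equiv m_g$, so $E\perp a_f\mid b_f$.
- Given $E$, we have $a_f\equiv a_{f+g}$ and $b_f\equiv b_g$, so $a_f\perp b_f\mid E$.

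Copy $E$ over $m_f$, replace the copy by one equivalent element $K_f$, and apply (E3) to this element. For $S\subseteq m_f$ we get $\rho(K_fS)=\rho(ES)-\rho(E\mid m_f)$. The three independences now say that $K_f$ is a common part.

Every uniform $f$ is a tuple of independent uniform functions $f_i$ with ranges of prime size. The sets $m_{f_i}$ are mutually independent, so the union of the $K_{f_i}$ is a common part of $a_f$ and $b_f$. Likewise, for a splitting $(f,g)$, the set $K_fK_g$ is a common part of $a_{\rm id}$ and $b_{\rm id}$. Uniqueness gives the last claim. □

**Lemma 5.** *If $abc$ is a model in an almost entropic polymatroid and $P$ is a bit, then*
$$I(a_P;b_P\mid c_P)\le I(a_P;b_P).$$

*Proof.* Put $m=abc$. First suppose that $a_{\rm id}\perp b_{\rm id}$ and $a_{\rm id}\perp c_{\rm id}$. We show that $a_P\perp b_Pc_P$.

Choose $u$ so that $w=(u,P)$ is uniform onto $U\times\{0,1\}$. Fix $B=B_\lambda$ and let $Q=b_Pc_B$. Then
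$$I(Q;a_w\mid a_P)\le I(c_w;a_w\mid a_P)+I(b_P;(ac)_w\mid(ac)_P)=0,$$
$$I(Q;a_w\mid a_B)\le I(b_w;a_w\mid a_B)+I(c_B;(ab)_w\mid(ab)_B)=0.$$
In each line the first term vanishes by assumption and the second by Lemma 2. Thus $I(Q;a_P)=I(Q;a_w)=I(Q;a_B)$, and Lemma 3 forces this number to be zero.

It follows that $a_P\perp b_Pc_B\mid a_uc_u$. These sets are determined by $m_Pa_uc_u$, and $m_u\perp m_P$, so we may add $b_u$ to the condition. Hence $a_{B_\lambda}\perp(bc)_{B_\lambda}\mid m_u$ for every $\lambda$. By Lemma 2 the sets $m_{B_\lambda}$ are mutually independent given $m_u$. Since the $B_\lambda$ determine $P$, we get $a_P\perp b_Pc_P\mid m_u$. We can drop $m_u$ because it is independent of $m_P$.

In the general case, apply Lemma 4 to get common parts $K_f$ for $a,b$ and $K'_f$ for $a,c$. Let $D=K_{\rm id}K'_{\rm id}$. By Observation 3, $m$ is a model given $D$. Since $a_{\rm id}$ determines $D$, both assumptions of the first case hold given $D$. So $a_P\perp b_Pc_P\mid D$.

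For a splitting $(P,g)$ we have $D\equiv K_PK'_PK_gK'_g$, and $K_gK'_g\perp m_P$. Therefore $a_P\perp b_Pc_P\mid K_PK'_P$, and
$$I(a_P;b_Pc_P)\le\rho(K_P)+\rho(K'_P)=I(a_P;b_P)+I(a_P;c_P).$$
The chain rule gives the lemma. □

### 5.2. Proof of Theorem 2

Put $\theta_j=G(j)/\kappa$ and $\gamma=1-(3/4)^r$. Let $\mathcal X=\mathbb Z_N^d$, and let $(u,X,t)$ be uniform on $U\times\mathcal X\times\mathcal X$. Take $F$ to be the entropy function of all functions of $(u,X,t)$, with $\alpha=H(u,X,t)$.

By assumption $(F\vee G)/\kappa$ is almost entropic. Call its elements $Z^*_f$ and $W_j$. The rank of $Z^*_S$ given $W_T$ is $(1-G(T)/\kappa)H(S)$, and $Z^*_{\rm id}$ determines every $W_j$.

We first replace $t$ by a version about which the $W_j$ carry no information. Let $Z$ be a copy of $Z^*$ over those $Z^*_f$ for which $f$ is a function of $(u,X)$. Then $Z\perp Z^*_t$. Conditioning on $Z^*_t$ gives an almost entropic $\rho$ such that:

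- **(a)** $\rho(Z_S)=H(S)$ for all $S$.
- **(b)** $Z_{(u,X)}$ determines every $W_j$.
- **(c)** If $S$ consists of functions of $(u,X)$, then $\rho(Z_S\mid W_T)=\rho(Z_S\mid W_TZ_t)=(1-G(T)/\kappa)H(S)$.

The first equality in (c) follows from (a) and (b).

Let $Y=X$ if $u=0$ and $Y=X-t$ otherwise, and let $Y'=Y+t$. Then $u,Y,Y'$ are independent and uniform. Also $X=Y$ when $u=0$, and $X=Y'$ otherwise.

**Lemma 6.** *For each $j$ there is an almost entropic extension containing a copy $Z^j$ of $Z$, over a set that includes $W_j$ and all $Z_f$ with $f$ a function of $(Y,Y')$, with the following property. For every bit $\beta$ on $\mathcal X$, the function $B=(u,[\beta(Y)]_{u=0})$ satisfies*
$$\rho(Z_B\mid Z^j_BZ_u)\ge\gamma(1-2\theta_j)/M.$$

*Proof.* Put $\theta=\theta_j$ and $C_0=W_jZ_t$.

*Step 1: making $(u,Y)$ a model.* Given $C_0$, define systems on $U\times\mathcal X$ by
$$a^\tau_f=Z_{[f(u,X)]_{t=\tau}},\qquad\tau\in\mathcal X.$$
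Their join is equivalent to $Z_{f(u,X)}$, which is a model by (c). By Lemma 4, add for each $\tau$ a common part $K^\tau$ of $a^\tau_{\rm id}$ and $a^{\ne\tau}_{\rm id}$ given $C_0$. Let $C$ consist of $C_0$ and all the $K^\tau$.

For each $\tau$, the set $C_0a^{\ne\tau}_{\rm id}$ determines $C$, and $a^\tau_{\rm id}\perp a^{\ne\tau}_{\rm id}\mid C_0K^\tau$. So $a^\tau$ has the same ranks given $C$ as given $C_0a^{\ne\tau}_{\rm id}$. By Observation 3, the $a^\tau$ are therefore mutually independent models given $C$.

On the event $t=\tau$ we have $(u,Y)=\varphi_\tau(u,X)$ for a permutation $\varphi_\tau$ of $U\times\mathcal X$. Given $C$,
$$x_f\triangleq Z_{f(u,Y)}\equiv(a^\tau_{f\circ\varphi_\tau})_{\tau}.$$
Permutations preserve splittings, so $x$ is a model given $C$.

*Step 2: bounding what is lost.* We show that
$$\rho(Z_B\mid Z_uC)\ge(1-2\theta)/M.\tag{2}$$
Work given $C_0Z_u$. The systems $b^\tau_f=Z_{[f(X)]_{u=0,\,t=\tau}}$ on $\mathcal X$ have a join of rank $(1-\theta)H(f)/M$, by (c). The join is thus a model.

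Let $s_\tau=b^\tau_\beta$. Their union $s$ is equivalent to $Z_B$ and has rank $(1-\theta)/M$. By (a), $\sum_\tau\rho(s_\tau)\le1/M$. Ordering $\mathcal X$ and using Lemma 5,
$$\begin{aligned}\rho(s)-\sum_\tau\rho(s_\tau\mid s_{\ne\tau})&=\sum_\tau I(s_\tau;s_{>\tau}\mid s_{<\tau})\\&\le\sum_\tau I(s_\tau;s_{>\tau})=\sum_\tau\rho(s_\tau)-\rho(s)\le\theta/M.\end{aligned}$$

Take a splitting $(\beta,\beta')$ of $\mathcal X$, and let $g=(u,\beta'(X),[\beta(X)]_{u\ne0})$. By (c), $Z_g\perp s\mid C_0Z_u$. Moreover $C_0Z_gs_{\ne\tau}$ determines $a^{\ne\tau}_{\rm id}$, and hence $C$. Restoring all conditions,
$$\begin{aligned}\rho(Z_B\mid Z_uC)&\ge\sum_\tau\rho(s_\tau\mid s_{\ne\tau}Z_gC_0)\\&=\sum_\tau\rho(s_\tau\mid s_{\ne\tau}Z_uC_0)\ge(1-2\theta)/M.\end{aligned}$$

*Step 3: resampling $u$.* Let $Z^j$ be a copy of $Z$ over $C$ and all $Z_f$ with $f$ a function of $(Y,Y')$. Work given $C$. The set copied over is then equivalent to $x_Y$. The copy $x^j$ of $x$ is a model, and $x_Y,x_u,x^j_u$ are mutually independent.

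Put $P=\beta(Y)$, $w=(u,P)$ and $Q=x_B$. Then $Q\perp x^j_w\mid x_P$ and $I(Q;x_P)=\rho(x_B\mid x_u)$. Lemma 3, applied to $x^j$, gives
$$\gamma\,\rho(x_B\mid x_u)\le I(Q;x^j_w\mid x^j_B)\le I(x_u;x^j_w\mid x^j_B)+\rho(x_B\mid x^j_Bx_u).$$
The first term on the right is zero. Now use (2), and note that dropping the condition $C$ can only increase the last term. □

We apply Lemma 6 for $j=1,\dots,n$ in turn. It remains to construct $J$.

Put $Z^0=Z$ and $R=Z_{Y'}Z^0_uZ^1_u\cdots Z^n_u$. Since $Z_Y\perp Z_{Y'}$,
$$I(Z_Y;R)\le\eta\triangleq(n+1)\log M,$$
and $\eta$ does not depend on $d$. Write $Y=(Y_1,\dots,Y_d)$. Given $R$, define systems on $\mathbb Z_N$ by
$$p^i_f=Z_{f(Y_i)},\qquad q^{i,j}_f=Z^j_{[f(Y_i)]_{u=0}},\qquad\bar q^{i,j}_f=Z^j_{[f(Y_i)]_{u\ne0}},$$
for $0\le j\le n$. Given $R$, we have $q^{i,j}_f\bar q^{i,j}_f\equiv p^i_f$ for every $j$.

Let $e_i=I(Z_{Y_i};R)$. The $Z_{Y_i}$ are independent, so
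$$\sum_ie_i\le\eta,\qquad\sum_i\rho(Z_{Y_i}\mid R)-\rho(Z_Y\mid R)\le\eta.\tag{3}$$
The second expression equals $\sum_iI(Z_{Y_i};Z_{Y_{<i}}\mid R)$. Its bound therefore persists if each $Z_{Y_i}$ is replaced by a set that it determines given $R$.

Suppose $G(T)=\kappa$. For $j\in T$, the sets $(q^{i,j}_{\rm id})_i$ and $R$ determine $Z^j_{(u,X)}$, which determines $W_j$ by (b). By (c), $W_T$ determines $Z_{(u,X)}$, and hence every $q^{i,0}_{\rm id}$. Applying the second bound in (3) to the sets $q^{i,0}_{\rm id}q^{i,T}_{\rm id}$ now gives
$$\sum_i\rho(q^{i,0}_{\rm id}q^{i,T}_{\rm id}\mid R)\le\eta+\rho\big((q^{i,T}_{\rm id})_i\mid R\big)\le\eta+\sum_i\rho(q^{i,T}_{\rm id}\mid R).$$
Consequently some index $i$ satisfies
$$e_i+\sum_{T:\,G(T)=\kappa}\rho(q^{i,0}_{\rm id}\mid q^{i,T}_{\rm id}R)\le(2^n+1)\eta/d.$$

Keep only the systems with this index, and let $d\to\infty$. They involve a fixed finite number of elements, with joint rank at most $\log N$ given $R$. Along a subsequence, $\rho(\cdot\mid R)$ therefore converges on them to an almost entropic $\sigma$.

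Let $R'\subseteq R$, and let $A$ be determined by $Z_{Y_i}R'$. Then $\rho(A\mid R')$ and $\rho(A\mid R)$ differ by at most $e_i$, which tends to zero. Taking $R'=\emptyset$ shows that $p$, and hence the join of all our systems, is a model in $\sigma$.

Fix a bit on $\mathbb Z_N$, and write $q^j,\bar q^j$ for the sets assigned to it. Taking $R'=Z^j_u$ and $R'=Z_uZ^j_u$, we obtain from (a) and Lemma 6 that
$$q^j\perp\bar q^j,\qquad\sigma(q^0)=1/M,\qquad\sigma(q^0\mid q^j)\ge\gamma(1-2\theta_j)/M\quad(j\ge1).$$
If $G(T)=\kappa$, then $\sigma(q^0_{\rm id}\mid q^T_{\rm id})=0$. Extending the bit to a splitting gives $\sigma(q^0\mid q^T)=0$.

Let $D$ be any union of the sets $q^k,\bar q^k$. By Lemma 5, $q^j$ and $\bar q^j$ are independent both given $D$ and given $Dq^0$. Their informations about $q^0$ given $D$ therefore add. Since together they determine $q^0$,
$$\sigma(q^0\mid D)=\sigma(q^0\mid Dq^j)+\sigma(q^0\mid D\bar q^j).\tag{4}$$

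For $J\subseteq[n]$ define
$$\mu(J)=M\,\sigma\big(q^0\mid(q^j)_{j\in J},\,(\bar q^j)_{j\in[n]\setminus J}\big)\ge0.$$
Iterating (4) gives $M\sigma(q^0\mid q^T)=\sum_{J\supseteq T}\mu(J)$ for every $T\subseteq[n]$. So $\mu$ is a probability distribution, it vanishes on sets with $G(J)=\kappa$, and $\Pr_\mu[j\in J]\ge\gamma(1-2\theta_j)$. Letting $r\to\infty$ and taking a limit point of these distributions proves Theorem 2. □

The witnesses $F$ in this proof are enormous, and we do not know the smallest one for $\kappa=3$ and $n=7$. We also leave open whether every noise model that preserves entropy arises from bicircular matroids by grouping elements, taking nonnegative combinations and passing to limits.
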